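\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\def\tp{\mathrm{T}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\cD{\mathcal{D}}

\begin{document}

\title{Channel Number: Minimal Input Updating of Iterative Learning Control\\with Convex Coupling Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In iterative learning control (ILC) of a system with $p$ outputs, the system equivalence transformation shows that a contractive fixed-gain law updates only $p$ input channels. This paper asks how many channels, chosen before learning starts, have to be updated when the input-output coupling matrix is only known to lie in a compact convex set of full-row-rank matrices. The worst case over all sets with $q$ affine parameters is determined for every $p$ and $q$. One channel suffices for $p=1$. For $p\geq2$ the answer is $p+q$, except that it is $p+q-1$ if $q=1$, or if $p=2$ and $q$ is odd. When the condition number of the set is bounded by $\chi$ instead, the worst case has order $\chi^{p-1}$ for fixed $p$, and is exponential in $p$ already for $\chi=180$. The lower bounds hold for all learning laws. The upper bounds are achieved with bounded signals and a steady error at most proportional to the size of the nonrepetitive uncertainties. An explicit example with two outputs and two parameters needs all four of its input channels.
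\end{abstract}

\section{Introduction}\label{sec1}

Iterative learning control (ILC) improves the tracking of a system that repeats a finite-time task by correcting its input from one iteration to the next (see the surveys \cite{bta,acm}). Its robust theory allows the disturbances, the reference and the plant itself to vary between iterations \cite{mm}. If the plant has more inputs than outputs, the designer must also decide which input directions take part in learning. Is the number of directions needed always the number of outputs? If it is not, which features of the uncertainty determine it?

The question of how many channels to update was raised by Meng and Zhang \cite{mz}. Their system equivalence transformation (SET) is a fixed change of input coordinates after which $p$ channels are updated, $p$ being the number of outputs, while the others keep their initial values. They use this structure to keep the input bounded under nonrepetitive uncertainties. The same count appears for continuous-time systems in \cite{mz2}, and a restriction of the input to a fixed subspace is used against error accumulation in \cite{lk}. In these results the subspace comes from one model, or from one gain that is assumed to be contractive for all possible plants. The count is left open when no such gain exists.

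Several other lines of work are related. Squaring down by a compensator is a classical design step \cite{lkar}, also considered under polytopic uncertainty \cite{bl}. Blanchini {\it et al.} \cite{bfgp} showed that a static plant whose Jacobian lies in a polytope of full-row-rank matrices can be tuned by a nonlinear min-max law having all inputs at its disposal. Nonlinear robust controllers may exist where linear ones do not \cite{pet}, and a full-rank interval matrix need not have a nonsingular square interval submatrix \cite{sh}. The last fact concerns the selection of physical inputs, whereas the SET may mix inputs arbitrarily. We know of no earlier result that determines how many mixed channels an uncertain plant can require.

This paper gives that number for coupling matrices ranging over a compact convex set of full-row-rank matrices. If the set has dimension at most $q$ and the number of inputs is unrestricted, the worst case is exactly
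\begin{equation}\label{main}
K(p,q)=\begin{cases}
1,&p=1\\
p+q-1,&p\geq2~\hbox{and}~q=1\\
p+q-1,&p=2~\hbox{and}~q~\hbox{odd}\\
p+q,&\hbox{otherwise.}
\end{cases}
\end{equation}
Thus each uncertain parameter can cost one more channel, although every single plant in the set needs only $p$. The bound $p+q$ is a dimension count, and the main work is to attain it with convex sets. We also show that the worst case over sets of condition number at most $\chi$ has order $\chi^{p-1}$ for fixed $p$. Neither effect can occur in the norm-bounded uncertainty model of \cite{mz}, for which full row rank always implies that $p$ channels suffice.

Section \ref{sec2} formulates the problem. Section \ref{sec3} reduces it to a rank condition and proves the two counts. Systems of relative degree one and consequences for linear laws are treated in Section \ref{sec4}. Sections \ref{sec5} and \ref{sec6} contain examples and conclusions.

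{\it Notations:} $\Z_N=\{0,1,\cdots,N\}$ and $\Z_+=\{0,1,\cdots\}$; $\|\cdot\|$ is the Euclidean or spectral norm; $M^{\dagger}$ is the pseudoinverse of $M$; $\Delta u_l=u_{l+1}-u_l$; and $\imath=\sqrt{-1}$. The dimension of a convex set is that of its affine hull.

\section{Problem Formulation}\label{sec2}

For time steps $k\in\Z_N$ and iterations $l\in\Z_+$, we study the system of \cite{mz},
\begin{equation}\label{sys}
\left\{\aligned
x_{l}(k+1)&=A_{l}(k)x_{l}(k)+B_{l}(k)u_{l}(k)+w_{l}(k)\\
y_{l}(k)&=C_{l}(k)x_{l}(k)+D_{l}(k)u_{l}(k)+v_{l}(k)
\endaligned\right.
\end{equation}
with $x_l(k)\in\R^n$, $u_l(k)\in\R^m$ and $y_l(k)\in\R^p$. The tracking error for a reference $r_l(k)$ is $e_l(k)=r_l(k)-y_l(k)$. Each of $A_l$, $B_l$, $C_l$, $D_l$, $w_l$, $v_l$, $r_l$ and $x_l(0)$ is the sum of a repetitive part and a nonrepetitive part, as in $D_l(k)=D(k)+\delta_D(l,k)$. Neither part is assumed known.

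Call a set of matrices {\it admissible} if it is nonempty, compact and convex, and all of its members have full row rank.

\begin{enumerate}
\item[(A1)]
{\it Bounded Uncertainties:} The matrices $A_l$, $B_l$, $C_l$ and their repetitive parts are bounded in norm by a known $\beta$. The vectors $w_l$, $v_l$, $r_l$, $x_l(0)$ and their repetitive parts are bounded by an unknown $\beta_0$. All nonrepetitive parts are bounded by an unknown $\overline\beta$.
\item[(A2)]
{\it Convex Coupling Uncertainties:} For each $k\in\Z_N$, $D(k)$ and all $D_l(k)$ lie in a known admissible set $\cD(k)$.
\end{enumerate}

{\it Tracking objective:} A learning law starts from a given $u_0(k)$ and computes each new input from the earlier inputs and errors. For every system obeying (A1) and (A2), it has to keep $x_l(k)$, $u_l(k)$ and $y_l(k)$ bounded and ensure
\begin{equation}\label{obj}
\limsup_{l\to\infty}\max_{k}\|e_l(k)\|\leq\varepsilon
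\end{equation}
with a bound $\varepsilon$ that tends to zero with $\overline\beta$ when $\beta$ and $\beta_0$ are fixed.

Following the SET, a law is said to {\it update $c(k)$ channels} at time $k$ if, for a nonsingular $Q(k)$ chosen in advance, the last $m-c(k)$ entries of $Q(k)u_l(k)$ never change with $l$. Such a law satisfies
\begin{equation}\label{chan}
u_l(k)=u_0(k)+T(k)u_l^{\ast}(k),\quad T(k)\in\R^{m\times c(k)}
\end{equation}
with $T(k)$ fixed and $u_0^\ast(k)=0$. Conversely, a law satisfying (\ref{chan}) updates at most $c(k)$ channels. The rule producing $u_l^{\ast}(k)$ is unrestricted. Our problem is to minimize $c(k)$.

For an admissible $\cD\subset\R^{p\times m}$, call $T\in\R^{m\times c}$ {\it sufficient} if $DT$ has rank $p$ for every $D\in\cD$. The least $c$ for which a sufficient $T$ exists is the {\it channel number} $\kappa(\cD)$. Clearly, $p\leq\kappa(\cD)\leq m$. We also put
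\[
a(\cD)=\min_{D\in\cD}\min_{\|\eta\|=1}\|D^{\tp}\eta\|>0,\quad b(\cD)=\max_{D\in\cD}\|D\|
\]
and call $\chi(\cD)=b(\cD)/a(\cD)$ the condition number of $\cD$.

\begin{rem}\label{rem1}
An admissible set of dimension at most $q$ describes a matrix $D_0+\theta_1D_1+\cdots+\theta_qD_q$ whose parameter $\theta$ lies in a compact convex set. Full row rank cannot be dropped from (A2), since a memoryless plant without it cannot track every reference.
\end{rem}

\section{Channel-Number-Based Analysis of ILC}\label{sec3}

\subsection{Channel Number and Robust Tracking}

We first check that $\kappa$ is the quantity to be computed. The next lemma supplies the min-max direction used in \cite{bfgp}.

\begin{lem}\label{lem1}
Let $\cD$ be admissible. For each $\eta\neq0$, there is a unit vector $\psi(\eta)$ such that
\[
\eta^{\tp}D\psi(\eta)\geq a(\cD)\|\eta\|,\quad\forall D\in\cD.
\]
\end{lem}

\begin{IEEEproof}
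Let $\xi$ be the point of least norm in the compact convex set $\{D^{\tp}\eta:D\in\cD\}$. Then $\eta^{\tp}D\xi\geq\|\xi\|^2$ for all $D\in\cD$, and $\|\xi\|\geq a(\cD)\|\eta\|$. Take $\psi(\eta)=\xi/\|\xi\|$.
\end{IEEEproof}

Combining this direction with a dead zone, a standard device of robust adaptive control, gives the following reduction.

\begin{thm}\label{thm1}
Consider the system (\ref{sys}) under (A1) and (A2). A law of the form (\ref{chan}) achieving the tracking objective exists if and only if $T(k)$ is sufficient for $\cD(k)$ for every $k\in\Z_N$. In that case, $\varepsilon$ can be taken proportional to $\overline\beta$. Hence the least number of channels to be updated at time $k$ is $\kappa(\cD(k))$.
\end{thm}

\begin{IEEEproof}
{\it Necessity:} Suppose $\eta^{\tp}DT(k)=0$ for some $\eta\neq0$ and $D\in\cD(k)$. Take a repetitive system with $D(k)=D$ whose $A$, $B$, $C$, $w$ and $v$ vanish. Then $\eta^{\tp}e_l(k)=\eta^{\tp}[r(k)-Du_0(k)]$ for all $l$, which is nonzero for a suitable $r(k)$.

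{\it Sufficiency:} Stack $e_l(k)$ and $u_l^\ast(k)$ over $k$ into $\mathbf e_l$ and $\mathbf u_l$. Then
\[
\mathbf e_l=\mathbf d_l-G_l\mathbf u_l
\]
where $\mathbf d_l$ is the error that $u_0$ would produce at iteration $l$. The matrix $G_l$ is block lower triangular with diagonal blocks $D_l(k)T(k)$, and its other blocks have a known norm bound by (A1). Let $\mathcal G$ consist of all block lower triangular matrices with diagonal blocks in $\cD(k)T(k)$ and other blocks obeying this bound. It is admissible. Let $a$, $b$ and $\psi$ refer to $\mathcal G$, and apply the law
\begin{equation}\label{law}
\Delta\mathbf u_l=\begin{cases}
ab^{-2}\|\mathbf e_l\|\psi(\mathbf e_l),&\|\mathbf e_l\|>\max\{0,\tau_l\}\\
0,&\hbox{otherwise}
\end{cases}
\end{equation}
where
\[
\tau_l=2bs_l-\frac{8b}{a}\|\mathbf e_0\|,\quad s_l=\sum_{j<l}\|\Delta\mathbf u_j\|.
\]

By (A1), $\|\mathbf d_l\|\leq\beta_d$ for some $\beta_d$ independent of $\overline\beta$, so that $\|\mathbf e_l\|\leq\beta_d+bs_l$. An update can therefore occur only if $s_l<\beta_d/b+8\beta_d/a$, and its length is at most $\beta_d/b+s_l$. Thus $s_l$ is bounded independently of $\overline\beta$. It follows that all system signals are bounded and that $\Delta\mathbf u_l\to0$.

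Let $\mathbf d$ and $G\in\mathcal G$ be formed from the repetitive parts, and put $\overline{\mathbf e}_l=\mathbf d-G\mathbf u_l$. The entries of $\mathbf d_l$ and $G_l$ are polynomials in bounded data. Hence $\delta=\sup_l\|\mathbf e_l-\overline{\mathbf e}_l\|$ is at most a constant times $\overline\beta$. At an update, Lemma \ref{lem1} gives
\[
\|\mathbf e_l-G\Delta\mathbf u_l\|\leq\sqrt{1-a^2/b^2}\,\|\mathbf e_l\|\leq\|\mathbf e_l\|-\frac a2\|\Delta\mathbf u_l\|.
\]
So $W_l=\|\overline{\mathbf e}_l\|+as_l/4$ satisfies $W_{l+1}\leq W_l+2\delta-a\|\Delta\mathbf u_l\|/4$ at an update, and $W_{l+1}=W_l$ otherwise. In particular, $W_l$ can increase only at an update with $\|\mathbf e_l\|<8(b/a)^2\delta$. At such an update, $\|\mathbf e_l\|>\tau_l$ gives $as_l/4<\|\mathbf e_0\|+\|\mathbf e_l\|/8$, and thus
\[
W_{l+1}\leq\|\mathbf e_0\|+\frac98\|\mathbf e_l\|+3\delta\leq\|\mathbf e_0\|+12(b/a)^2\delta.
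\]
Since $W_0\leq\|\mathbf e_0\|+\delta$, the last bound holds for every $W_l$, whence $\tau_l\leq96(b/a)^3\delta$. Finally, (\ref{law}) implies $\|\mathbf e_l\|\leq\max\{\tau_l,b^2\|\Delta\mathbf u_l\|/a\}$. This proves (\ref{obj}) with $\varepsilon=96(b/a)^3\delta$.
\end{IEEEproof}

\begin{rem}\label{rem2}
A repetitive plant could be identified first and then run with $p$ channels adapted to it. For a drifting plant, even exact knowledge does not lower the count. Let $y_l=D_lu_l$, and let $(D_l,r_l)$ accumulate at every point of $\cD\times\{r:\|r\|\leq1\}$, which is possible with increments tending to zero. If $u_l$ is bounded and $e_l\to0$, then every $D\in\cD$ maps the set of limit points of $u_l$ onto a set containing the unit ball. The affine hull of these limit points thus has dimension at least $\kappa(\cD)$.
\end{rem}

The next lemma explains why no extra channels appear in \cite{mz}. It is in the spirit of the known exactness of quadratic methods for one norm-bounded block \cite{kpz}.

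\begin{lem}\label{lem2}
If $\cD=\{D_0+E\Sigma F:\|\Sigma\|\leq1\}$ is admissible, then $\kappa(\cD)=p$.
\end{lem}

\begin{IEEEproof}
Let $F$ have $s$ rows, and put
\[
\mathcal N(T)=\{(\eta,\omega)\in\R^p\times\R^s:T^{\tp}(D_0^{\tp}\eta+F^{\tp}\omega)=0\}.
\]
The vectors $\Sigma^{\tp}E^{\tp}\eta$ fill the ball of radius $\|E^{\tp}\eta\|$. Hence $T$ is sufficient if and only if the form $\|\omega\|^2-\|E^{\tp}\eta\|^2$ is positive definite on $\mathcal N(T)$. This is the case for $T=I$. The form has positive index $s$, so $\mathcal N(I)$ lies in an $s$-dimensional subspace on which the form is positive definite. The $p$ linear functionals defining this subspace vanish on $\mathcal N(I)$, and so factor through $D_0^{\tp}\eta+F^{\tp}\omega$. The subspace is therefore $\mathcal N(T)$ for some $T\in\R^{m\times p}$.
\end{IEEEproof}

\subsection{A Covering Approach}

To force extra channels, we look for sets whose row spaces cover the whole input space.

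\begin{lem}\label{lem3}
The following statements hold.
\begin{enumerate}
\item An admissible $\cD\subset\R^{p\times m}$ has $\kappa(\cD)=m$ if and only if every $\xi\in\R^m$ equals $D^{\tp}\eta$ for some $D\in\cD$ and $\eta\in\R^p$.
\item Let $Z$ and $X$ be Euclidean spaces of dimensions $q+1$ and $p+q$, and let $\mu$ be a linear functional on $Z$. Let the linear maps $M(\eta):Z\to X$ depend linearly on $\eta\in\R^p$ and be injective for $\eta\neq0$. Suppose that, for some $c>0$ and all $\xi$ in a dense subset of $X$, the equation
\begin{equation}\label{bil}
M(\eta)z=\xi,\quad\|\eta\|=1
\end{equation}
has a solution with $|\mu(z)|\geq c\|\xi\|$. Then some admissible $\cD\subset\R^{p\times(p+q)}$ of dimension at most $q$ has $\kappa(\cD)=p+q$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
{\it 1):} We have $\kappa(\cD)<m$ exactly when some $T$ whose range is a hyperplane $\xi^{\perp}$ is sufficient. For such a $T$ and $\eta\neq0$, the equality $\eta^{\tp}DT=0$ says that the nonzero vector $D^{\tp}\eta$ is a multiple of $\xi$.

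{\it 2):} By injectivity and compactness, all solutions of (\ref{bil}) obey $\|z\|\leq c'\|\xi\|$ for a constant $c'$. Identify $X$ with $\R^{p+q}$, define $D(z)$ by $D(z)^{\tp}\eta=M(\eta)z$, and let
\[
\cD=\{D(z):\mu(z)=1,~\|z\|\leq c'/c\}.
\]
This set is admissible and has dimension at most $q$. The union of its row spaces is dense by hypothesis, and it is closed because $\cD$ is compact and $a(\cD)>0$. Now apply 1).
\end{IEEEproof}

We call a pair $(M,\mu)$ as in 2) a {\it covering of type $(p,q)$}. Bilinear systems solvable for every right-hand side are studied in \cite{jsy}. The additional difficulty here is that convexity forces the solutions to stay away from the hyperplane $\mu=0$.

Our first covering uses polynomial multiplication, the classical example of a nonsingular bilinear map \cite{dl}. We need it in a form that survives perturbation. Let $p=2$, so that $\dim X=\dim Z+1$, let $M(\eta)$ be injective for $\eta\neq0$, and put
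\[
f_\xi(\eta)=\det[M(\eta),\xi]
\]
in fixed bases. This binary form vanishes at a unit vector $\eta$ exactly when (\ref{bil}) can be solved for $z$. Call a solution $(\eta,z)$ {\it crossing} if $f_\xi$ changes sign at $\eta$, and consider the following property.
\begin{enumerate}
\item[(C)] For every $\xi\neq0$, (\ref{bil}) has a crossing solution with $\mu(z)\neq0$.
\end{enumerate}
Let $\mathcal P_j$ be the space of real forms of degree $j$ in two variables $s$ and $t$.

\begin{lem}\label{lem4}
The following statements hold for $p=2$.
\begin{enumerate}
\item A pair $(M,\mu)$ with property (C) is a covering, and all sufficiently close pairs also have property (C).
\item If $q$ is even, then (C) holds for $Z=\mathcal P_q$, $X=\mathcal P_{q+1}$ and $M(\eta)z=(\eta_1s+\eta_2t)z$, with $\mu(z)$ the mean of $z$ over the unit circle.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
{\it 1):} Fix a unit vector $\xi^0$ and a crossing solution $(\eta^0,z^0)$ with $\mu(z^0)\neq0$. Choose an arc around $\eta^0$ at whose ends $f_{\xi^0}$ has opposite signs, and on which $|\mu(M(\eta)^{\dagger}\xi^0)|>|\mu(z^0)|/2$. These strict conditions, as well as injectivity, persist under small changes of $M$, $\mu$ and $\xi^0$. The perturbed determinant then changes sign at a point of the arc, which gives a crossing solution with $|\mu(z)|>|\mu(z^0)|/2$. Compactness of the unit sphere of $X$ yields both claims.

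{\it 2):} Here $f_\xi(\eta)$ is a Sylvester resultant, equal to a nonzero constant times $\xi(-\eta_2,\eta_1)$. Crossing solutions thus correspond to the real linear factors of $\xi$ of odd multiplicity. Write $\xi=gh_1\cdots h_j$, where $g\geq0$ and the linear forms $h_i$ are pairwise nonproportional. Each $h_i$ has odd multiplicity in $\xi$, and $j$ is odd because $q+1$ is odd. By Lagrange interpolation, the $j$ forms $h_1\cdots h_j/h_i$ are a basis of $\mathcal P_{j-1}$. So $g\cdot(s^2+t^2)^{(j-1)/2}$ is a linear combination of the forms $\xi/h_i$. Its mean is positive, and hence $\mu(\xi/h_i)\neq0$ for some $i$.
\end{IEEEproof}

For odd $q$, the mean vanishes on $\mathcal P_q$, and Theorem \ref{thm2} will show that no covering of type $(2,q)$ exists. With three outputs, we obtain the solutions as critical points of a logarithmic potential on a line arrangement. For positive weights, such critical points lie one in each bounded cell \cite{var}. We have to handle weights of arbitrary signs.

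\begin{lem}\label{lem5}
A covering of type $(3,q)$ exists for every odd $q\geq3$.
\end{lem}

\begin{IEEEproof}
Put $\nu=q+2=2h+1$, so that $h\geq2$, and $\phi_i=2\pi i/\nu$. For a small $\epsilon>0$ depending only on $\nu$, define $\nu+2$ linear forms on $\R^3$ by
\[
\aligned
L_i(\eta)&=\eta_1\cos\phi_i+\eta_2\sin\phi_i-\eta_3,\quad i=0,\cdots,\nu-1\\
L_{\pm}(\eta)&=\eta_3\pm\epsilon\eta_2.
\endaligned
\]
Numerical indices are read modulo $\nu$, and $\mathcal I=\{0,\cdots,\nu-1,+,-\}$. We use the same symbols for the projective lines on which the forms vanish. In the chart $\eta_3=1$, the first $\nu$ lines are tangent to the unit circle. The last two are close to the line at infinity and meet at $o=(1,0,0)$. Since $\nu$ is odd, no two tangents are parallel and $\cos\phi_i\neq0$. So any three of the forms are independent for small $\epsilon$. Let
\[
\aligned
Z&=\Big\{z\in\R^{\mathcal I}:\sum_{i\in\mathcal I}z_iL_i=0\Big\},&[M(\eta)z]_i&=L_i(\eta)z_i\\
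X&=\Big\{\xi\in\R^{\mathcal I}:\sum_{i\in\mathcal I}\xi_i=0\Big\},&\mu(z)&=z_+-z_-.
\endaligned
\]
Then $\dim Z=q+1$ and $\dim X=q+3$. If $\eta\neq0$ and $M(\eta)z=0$, then $z$ has at most two nonzero entries, and so $z=0$. It remains to find solutions of (\ref{bil}) with $\mu(z)$ bounded away from zero. Steps 1 and 2 do this when $(\xi_+,\xi_-)$ is not small, and Step 3 treats the remaining case.

{\it Step 1: Cells that contain solutions.} Let $\xi\in X$ have no zero entry. The function
\[
\Phi(\eta)=\sum_{i\in\mathcal I}\xi_i\log|L_i(\eta)|
\]
is well defined on the projective plane with the lines removed. At a critical point, represented by a unit vector $\eta$, the numbers $z_i=\xi_i/L_i(\eta)$ form an element of $Z$ that solves (\ref{bil}).

Color each line by the sign of $\xi_i$. Each cell of the arrangement is a convex polygon in a suitable affine chart. Let $j$ be the number of its corners at which the two sides differ in color. Call the cell {\it active} if $j\neq2$. We claim that an active cell contains a critical point.

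In the chart, let $n_i=\nabla|L_i|$ be the inward normals of the sides. For small $t>0$, traverse counterclockwise the boundary of the inner polygon given by $|L_i|\geq t$ for all sides. On the half of side $i$ that adjoins side $i'$,
\[
t\nabla\Phi=\xi_in_i+\frac{t}{|L_{i'}|}\xi_{i'}n_{i'}+O(t)
\]
where $t/|L_{i'}|$ runs from $O(t)$ at the midpoint to $1$ at the corner. Up to $O(t)$, the vector $t\nabla\Phi$ therefore moves along segments from $\xi_in_i$ to $\xi_in_i+\xi_{i'}n_{i'}$ and then to $\xi_{i'}n_{i'}$, avoiding the origin. If the exterior angle at the corner is $\vartheta\in(0,\pi)$, this path turns by $\vartheta$ for equal colors and by $\vartheta-\pi$ for different colors. The exterior angles add up to $2\pi$, so the winding number of $\nabla\Phi$ is $1-j/2$. This proves the claim.

{\it Step 2: There is $c_1>0$ such that every $\xi\in X$ without zero entries has a solution with}
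\begin{equation}\label{far}
|\mu(z)|\geq c_1(|\xi_+|+|\xi_-|).
\end{equation}
Suppose first that an active cell lies in the region
\begin{equation}\label{good}
\xi_+\xi_-L_+(\eta)L_-(\eta)<0.
\end{equation}
Its critical point has $z_+z_-<0$. Then $|\mu(z)|=|z_+|+|z_-|$, and (\ref{far}) holds with the constant $1/2$ for $\epsilon\leq1$.

To describe the cells, note that the tangents at angles $\alpha<\alpha'<\alpha+2\pi$ meet at
\begin{equation}\label{tan}
\eta=\Big(\cos\frac{\alpha+\alpha'}2,~\sin\frac{\alpha+\alpha'}2,~\cos\frac{\alpha'-\alpha}2\Big)
\end{equation}
where $L_i(\eta)=2\sin\frac{\phi_i-\alpha}2\sin\frac{\alpha'-\phi_i}2$. Confining $\alpha$ and $\alpha'$ to two different arcs between consecutive $\phi_i$ thus gives a cell of the $\nu$ tangents. We distinguish three cases.

{\it Case a): $\xi_+\xi_-<0$.} The region (\ref{good}) is the strip $|\eta_2|<1/\epsilon$ in the chart $\eta_3=1$. Adjacent arcs in (\ref{tan}) give triangles with sides on $L_{i-1}$, $L_i$ and $L_{i+1}$, which are bounded because $\nu\geq5$. For small $\epsilon$, these triangles and the central regular $\nu$-gon are cells inside the strip. If the $\nu$-gon is not active, the colors of $L_0,\cdots,L_{\nu-1}$ form two cyclic runs. One run has length at least three, so one of the triangles has a single color and is active.

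In the other two cases $\xi_+\xi_->0$. Changing the signs of $\xi$ and $z$ if necessary, we assume $\xi_+,\xi_->0$. The region (\ref{good}) is then the strip $|\eta_3|<\epsilon$ in the chart $\eta_2=1$. For small $\epsilon$, the tangents cross it in disjoint segments, ordered by the values of $\tan\phi_i$.

{\it Case b): Two consecutive segments have the same color.} The quadrilateral between them has its other two sides on $L_+$ and $L_-$. It has $j=0$ or $j=4$, and is active.

{\it Case c): The colors of the segments alternate.} Modulo $\pi$, the angles $\phi_i$ are the numbers $i'\pi/\nu$ with $|i'|\leq h$, and $i'$ is even exactly when $\cos\phi_i>0$. So the color of $L_i$ is the sign of $\cos\phi_i$, up to a sign common to all $i$. In particular, $L_0$ and $L_1$ have one color, and $L_h$ and $L_{h+1}$ have the other.

Take $\phi_0<\alpha<\phi_1$ and $\phi_h<\alpha'<\phi_{h+1}$ in (\ref{tan}). This gives a quadrilateral with consecutive sides on $L_0$, $L_h$, $L_1$ and $L_{h+1}$. On its closure $\eta_2>0$, because $(\alpha+\alpha')/2$ lies between $h\pi/\nu$ and $(h+2)\pi/\nu<\pi$. Moreover, $\eta_3$ is negative at the corner $L_0\cap L_{h+1}$ and positive at the other three. For small $\epsilon$, the part where $L_->0$ is therefore a pentagon. Since $L_+>L_-$ there, it is a cell of the whole arrangement. The color changes at its three old corners and at exactly one of the two new ones, so it is active.

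The reflection $\eta_2\mapsto-\eta_2$ preserves the colored arrangement and gives a second active pentagon. We obtain two unit critical points with $\eta_3>0$ and $0<L_+L_-\leq1$, one with $\eta_2\geq c_0$ and one with $\eta_2\leq-c_0$, where $c_0>0$ depends only on $\nu$. At both points,
\[
\mu(z)=\frac{(\xi_+-\xi_-)\eta_3-\epsilon(\xi_++\xi_-)\eta_2}{L_+(\eta)L_-(\eta)}.
\]
Choose the point with $\eta_2<0$ if $\xi_+\geq\xi_-$, and the other point otherwise. Then $|\mu(z)|\geq\epsilon c_0(\xi_++\xi_-)$, which completes the proof of (\ref{far}).

{\it Step 3: Solutions for $\xi$ near $X_0=\{\xi\in X:\xi_+=\xi_-=0\}$.} For small real $\tau$, let $H_\tau$ be the kernel of $L^\tau(\eta)=\eta_3+\tau\eta_2$, and put
\[
Z_\tau=\Big\{(z_0,\cdots,z_{\nu-1},z_\ast):\sum_{i=0}^{\nu-1}z_iL_i+z_\ast L^\tau=0\Big\}.
\]
For $\eta\in H_\tau$, the products $L_i(\eta)z_i$ define a map $M_\tau(\eta):Z_\tau\to X_0$, where $\dim Z_\tau=q$ and $\dim X_0=q+1$.

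At $\tau=0$, the pair $(M_0,z_\ast)$ is that of Lemma \ref{lem4} for the even number $q-1$, up to isomorphism and a scaling of $\mu$. To see this, sample binary forms at the points $(\cos\phi_i,\sin\phi_i)$. The forms in $\mathcal P_{q-1}$ have frequencies $0,\pm2,\cdots,\pm(\nu-3)$, which represent once each the residues modulo $\nu$ other than $\pm1$. So sampling identifies $\mathcal P_{q-1}$ with $Z_0$, and $z_\ast=\sum_iz_i$ is $\nu$ times the mean. The frequencies $\pm1,\pm3,\cdots,\pm(\nu-2)$ of $\mathcal P_q$ represent once each the nonzero residues, so sampling identifies $\mathcal P_q$ with $X_0$. It also turns multiplication by $\eta_1s+\eta_2t$ into $M_0(\eta)$.

The spaces $H_\tau$ and $Z_\tau$ have bases continuous in $\tau$. By Lemma \ref{lem4}, property (C) therefore holds for $\tau=\pm\epsilon$ when $\epsilon$ is small. We now fix $\epsilon$, and identify $Z_{\epsilon}$ and $Z_{-\epsilon}$ with the subspaces $z_-=0$ and $z_+=0$ of $Z$.

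Let $\xi^0\in X_0$ be a unit vector. Property (C) gives two solutions of (\ref{bil}) for $\xi^0$. One has $\eta$ on $L_+$ and $z_+\neq0=z_-$, and the other has $\eta$ on $L_-$ and $z_-\neq0=z_+$. They cannot both have $\eta=\pm o$, because $M(o)$ is injective. The two cases being symmetric, suppose that the first solution $(\eta^0,z^0)$ has $L_-(\eta^0)\neq0$. Note that $\mu(z^0)=z^0_+\neq0$. We show that this solution persists when $\xi^0$ is perturbed in $X$.

Choose $\zeta\in X_0$ outside $M(\eta^0)Z_\epsilon$, and $\zeta'\in X$ with $\zeta'_+=1$. The space $M(\eta^0)Z+\R\zeta$ lies in the hyperplane $\xi_+=0$ of $X$. It contains $X_0$ and, as $L_-(\eta^0)\neq0$, a vector with $\xi_-\neq0$. So it equals that hyperplane. For $\eta$ near $\eta^0$, every $\xi\in X$ thus has a unique decomposition
\[
\xi=M(\eta)z+g\zeta+g'\zeta'
\]
with $z$, $g$ and $g'$ continuous in $(\eta,\xi)$. Its entry with index $+$ reads
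\begin{equation}\label{res}
g'=\xi_+-z_+L_+(\eta).
\end{equation}
For $\xi=\xi^0$ and $\eta\in H_\epsilon$, the decomposition is the one given by $X_0=M(\eta)Z_\epsilon\oplus\R\zeta$. Cramer's rule then yields $g=f_{\xi^0}(\eta)/f_\zeta(\eta)$, with the determinants formed from $M_\epsilon$. Since the solution is crossing, $g$ changes sign at $\eta^0$ along $L_+$.

Use local coordinates $(t,L_+)$ on the unit sphere, centered at $\eta^0$. Choose first $t_0$ and then $t_1$ small enough that, for $\xi=\xi^0$, the rectangle $|t|\leq t_0$, $|L_+|\leq t_1$ has the following properties:
\begin{itemize}
\item $z_+\neq0$ and $|\mu(z)|>|\mu(z^0)|/2$ throughout;
\item $g$ has strictly opposite signs on the sides $t=\pm t_0$;
\item $g'$ has strictly opposite signs on the sides $L_+=\pm t_1$, by (\ref{res}).
\end{itemize}
These properties persist for all $\xi\in X$ near $\xi^0$. The Poincar\'e--Miranda theorem \cite{kul} states that two continuous functions with such boundary signs have a common zero in the rectangle. This zero solves (\ref{bil}) with $|\mu(z)|>|\mu(z^0)|/2$.

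By compactness of the unit sphere of $X_0$, there are $c_2,c_3>0$ such that every unit $\xi\in X$ with $|\xi_+|+|\xi_-|\leq c_2$ has a solution with $|\mu(z)|\geq c_3$. Together with (\ref{far}), this gives the covering property with $c=\min\{c_1c_2,c_3\}$.
\end{IEEEproof}

\subsection{Exact Count by the Number of Parameters}

Let $K(p,q)$ be the largest $\kappa(\cD)$ over all $m$ and all admissible $\cD\subset\R^{p\times m}$ of dimension at most $q$. We can now prove the main result.

\begin{thm}\label{thm2}
For all integers $p\geq1$ and $q\geq0$, $K(p,q)$ is given by (\ref{main}). Further, for each admissible $\cD\subset\R^{p\times m}$ of dimension at most $q$, Lebesgue-almost every $T\in\R^{m\times(p+q)}$ is sufficient.
\end{thm}

\begin{IEEEproof}
{\it General upper bound:} Let $\mathcal O$ be the relatively open set of full-row-rank matrices in the affine hull of $\cD$. Consider the map $(T,D,\eta)\mapsto T^{\tp}D^{\tp}\eta\in\R^{p+q}$ for $T\in\R^{m\times(p+q)}$, $D\in\mathcal O$ and $\|\eta\|=1$. Since $D^{\tp}\eta\neq0$, it is a submersion. Its zero set is a manifold of dimension at most
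\[
m(p+q)+q+(p-1)-(p+q)=m(p+q)-1.
\]
The projection of this manifold to the space of $T$ has measure zero and contains every $T$ that is not sufficient. Hence $K(p,q)\leq p+q$. For $p=1$, the single column $\psi(1)$ of Lemma \ref{lem1} is sufficient.

{\it Exceptional upper bounds:} If $T$ is sufficient, then $\cD T$ is admissible and $\kappa(\cD)\leq\kappa(\cD T)$. So we may assume $m=p+q$. By Lemma \ref{lem3}, the bound $p+q-1$ follows once we find a vector outside all the row spaces.

We use Kronecker's reduction \cite[Ch.~XII]{gan} in the following form. A real $j\times(j+1)$ pencil $sP_0+tP_1$ can be brought, by constant real nonsingular row and column transformations, to a block diagonal form with two blocks. For some $0\leq d\leq j$, the first block has size $d\times(d+1)$ and annihilates
\[
\pi_d(s,t)=(s^d,s^{d-1}t,\cdots,t^d)^{\tp}.
\]
The second block is a square pencil $P'(s,t)$ of order $j-d$.

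Let $q=1$, and write the members of $\cD$ as $D_0+\theta D_1$. In the Kronecker coordinates of $sD_0+tD_1$, each of them annihilates $(\pi_d(1,\theta),0)$, whose first entry is $1$. The first coordinate vector thus lies in none of the row spaces.

Let $p=2$ with $q$ odd, and let $D_0,\cdots,D_q$ span a space containing $\cD$. Form the $(q+1)\times(q+2)$ pencil $P(\eta)$ with rows $\eta^{\tp}D_i$. Its row space contains $\eta^{\tp}D$ for every $D\in\cD$. It is therefore enough to find $\xi$ that, for each $\eta\neq0$, is not orthogonal to $\ker P(\eta)$. Write $\xi=(\xi',\xi'')$ in Kronecker coordinates. By the choice of $\xi'$, the product $\pi_d(\eta)^{\tp}\xi'$ can be made any binary form of degree $d$.
\begin{itemize}
\item If $d$ is even, make it $\|\eta\|^d$, which has no zero with $\eta\neq0$.
\item If $d$ is odd, then $P'$ has odd order $q+1-d$, so $P'(\eta^0)$ is singular for some $\eta^0\neq0$. Make the form $\|\eta\|^{d-1}\det[\eta,\eta^0]$, which vanishes only at multiples of $\eta^0$. To handle these, take $\xi''$ to be a nonzero vector in $\ker P'(\eta^0)$.
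\end{itemize}

{\it Lower bounds:} Lemmas \ref{lem3}--\ref{lem5} give sets with $\kappa(\cD)=m=p+q$ for $p=2$ and even $q$, and for $p=3$ and odd $q\geq3$. If the row spaces of $\cD$ cover $\R^m$, those of $\{\mathrm{diag}(D,1):D\in\cD\}$ cover $\R^{m+1}$. Both constructions thus extend to every larger $p$. Finally, $K(p,1)\geq p$, and $K(2,q)\geq K(2,q-1)=q+1$ for odd $q$.
\end{IEEEproof}

\begin{rem}\label{rem3}
Theorems \ref{thm1} and \ref{thm2} also say which channels to update. With probability one, $p+q$ independent Gaussian combinations of the inputs are sufficient, and choosing them requires no knowledge of $\cD$ beyond its dimension. Outside the exceptional cases of (\ref{main}), complete knowledge of $\cD$ does not reduce this number in the worst case.
\end{rem}

\subsection{Count by the Condition Number}

When there are many parameters, a bound independent of $q$ is more useful. The next theorem gives one with the optimal exponent.

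\begin{thm}\label{thm3}
Let $p\geq2$.
\begin{enumerate}
\item Every admissible $\cD\subset\R^{p\times m}$ with $\chi(\cD)\leq\chi$ satisfies
\[
\kappa(\cD)\leq2p(1+2\chi)^{p-1}.
\]
\item For every $\chi\geq90$, there are $m$ and an admissible $\cD\subset\R^{p\times m}$ with $\chi(\cD)\leq\chi$ and
\[
\kappa(\cD)>\frac12\Big(\frac{\chi}{90}\Big)^{p-1}.
\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
{\it 1):} Put $\delta=1/\chi$, and take a maximal set of unit vectors $\eta^1,\cdots,\eta^J\in\R^p$ with mutual distances at least $\delta$. The open balls of radius $\delta/2$ around them are disjoint and lie in a spherical shell, so
\[
J(\delta/2)^p\leq(1+\delta/2)^p-(1-\delta/2)^p\leq p\delta(1+\delta/2)^{p-1}.
\]
Thus $J\leq2p(1+2\chi)^{p-1}$. Any unit $\eta$ has $\|\eta-\eta^j\|<\delta$ for some $j$, and then $\eta^{\tp}D\psi(\eta^j)>a(\cD)-\delta b(\cD)\geq0$ for all $D\in\cD$. The matrix with columns $\psi(\eta^j)$ is therefore sufficient.

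{\it 2):} Put $\delta=90/\chi\leq1$ and $\gamma=\delta/14$. Take a maximal set $t_1,\cdots,t_J$ in the unit ball of $\R^{p-1}$ with mutual distances at least $\delta$. Comparing volumes gives $J\geq\delta^{-(p-1)}$.

We use the usual Fourier representation of a Gaussian kernel. Let $\zeta\in\R^{p-1}$ and $\rho\in\R$ be independent standard Gaussians. Give the square-integrable complex random variables the real inner product $\langle f,g\rangle=\mathrm{Re}\,\mathbb E[f\overline g]$, and define
\[
\varphi(t)=\exp(\imath|\rho|\zeta^{\tp}t/\delta),\quad S_i\omega=\imath(\zeta^{\tp}\omega)\varphi(t_i)
\]
for $t,\omega\in\R^{p-1}$. Then $\|\varphi(t)\|=1$, and each $S_i$ is a linear isometry. For $\omega=t-t_i$, integration over $\zeta$ and then over $\rho$ gives
\begin{equation}\label{ker}
\aligned
\langle S_i\omega,\varphi(t)\rangle
&=\mathbb E\big[(\zeta^{\tp}\omega)\sin(|\rho|\zeta^{\tp}\omega/\delta)\big]\\
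&=\sqrt{\frac2\pi}\,\frac{\delta\|\omega\|^2}{\delta^2+\|\omega\|^2}.
\endaligned
\end{equation}
This is nonnegative, and it exceeds $2\gamma$ if $\|\omega\|\geq\delta/2$.

For $1\leq i\leq J$ and $g\in\R^J$ with $g_i=1$ and $\|g\|^2\leq2$, define $D_{i,g}$ by
\[
D_{i,g}^{\tp}\eta=\big(S_i(t-\eta_0t_i),~t-\eta_0t_i,~\gamma\eta_0g\big)
\]
where $\eta=(\eta_0,t)\in\R\times\R^{p-1}$. The first block lies in the finite-dimensional sum of the ranges of the $S_i$. After choosing an orthonormal basis there, the $D_{i,g}$ are $p\times m$ matrices. Let $\cD$ be their convex hull. It is compact, and $b(\cD)^2\leq4+2\gamma^2$.

We next bound $\|D^{\tp}\eta\|$ from below for $D\in\cD$. If $\|t\|\geq2|\eta_0|$, the second block has norm at least $\|t\|/2\geq\|\eta\|/\sqrt5$. Otherwise, scale $\eta$ so that $\eta_0=1$, whence $\|\eta\|\leq\sqrt5$. Let $t_j$ be a point of our set nearest to $t$, and let $\mathbf 1_j$ be the $j$th coordinate vector of $\R^J$. The vector $(\varphi(t),0,\mathbf 1_j)$ has norm $\sqrt2$, and its inner product with $D_{i,g}^{\tp}\eta$ is (\ref{ker}) plus $\gamma g_j$. For $i=j$, this is at least $\gamma$. For $i\neq j$, we have $\|t-t_i\|\geq\delta/2$ and $|g_j|\leq1$, so it is again at least $\gamma$. The same bound holds for convex combinations. Hence $\cD$ is admissible, $a(\cD)\geq\gamma/\sqrt{10}$, and
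\[
\chi(\cD)\leq\sqrt{10(4+2\gamma^2)}/\gamma<90/\delta=\chi.
\]

Finally, let $T$ have at most $J/2$ columns. Let $\Pi$ be the orthogonal projector of $\R^J$ onto the orthogonal complement of their third blocks. Its trace is at least $J/2$, so $\Pi_{ii}\geq1/2$ for some $i$. The vector $g=\Pi\mathbf 1_i/\Pi_{ii}$ has $g_i=1$ and $\|g\|^2=1/\Pi_{ii}\leq2$. For $\eta=(1,t_i)$, the vector $D_{i,g}^{\tp}\eta=(0,0,\gamma g)$ is orthogonal to every column of $T$. So $T$ is not sufficient, and $\kappa(\cD)>J/2$.
\end{IEEEproof}

\begin{rem}\label{rem4}
Taking $\chi=180$ gives sets that need more than $2^{p-2}$ channels. The need for many channels is thus not caused by plants approaching a loss of rank. The constants in Theorem \ref{thm3} have not been optimized.
\end{rem}

\section{Extensions to ILC Systems with Relative Degree One}\label{sec4}

\subsection{Channel-Number-Based Analysis}

Let $D_l(k)\equiv0$ in (\ref{sys}). The inputs for $k\in\Z_{N-1}$ now have to control the errors for $1\leq k\leq N$, and (A2) is replaced by the following assumption.

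\begin{enumerate}
\item[(A3)]
{\it Convex Coupling Uncertainties:} We have $n\geq p$, and for each $k\in\Z_{N-1}$, $C(k+1)B(k)$ and all $C_l(k+1)B_l(k)$ lie in a known admissible set $\cD(k)$.
\end{enumerate}

\begin{thm}\label{thm4}
Consider the system (\ref{sys}) with $D_l(k)\equiv0$ under (A1) and (A3), where $\beta\geq\max\{1,b(\cD(k))\}$ for all $k$. A law of the form (\ref{chan}) achieving the tracking objective on $1\leq k\leq N$ exists if and only if $T(k)$ is sufficient for $\cD(k)$ for every $k\in\Z_{N-1}$. The counts of Theorems \ref{thm2} and \ref{thm3} therefore apply.
\end{thm}

\begin{IEEEproof}
Stack $e_l(k+1)$ and $u_l^\ast(k)$ over $k\in\Z_{N-1}$. The resulting $G_l$ is block lower triangular with diagonal blocks $C_l(k+1)B_l(k)T(k)$, so the sufficiency proof of Theorem \ref{thm1} applies unchanged. For necessity, any choice of $D(k)\in\cD(k)$ is realized within (A1) by $A=0$, $C=[I~~0]$ and $B(k)=[D^{\tp}(k)~~0]^{\tp}$. Without disturbances, $y_l(k+1)=D(k)u_l(k)$, and the earlier argument applies.
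\end{IEEEproof}

\subsection{Consequences for Linear ILC}

Many ILC laws have the form
\begin{equation}\label{lin}
u_{l+1}(k)=u_l(k)+\sum_{i=1}^{j}\Xi_i(k)\omega_{i,l}(k)
\end{equation}
with fixed gains $\Xi_i(k)\in\R^{m\times p}$ and signals $\omega_{i,l}(k)\in\R^p$ computed from the errors. Examples are P-type and PID-type laws, laws using the errors of several past iterations, and laws switching among $j$ gains.

\begin{cor}\label{cor1}
Under the assumptions of Theorem \ref{thm1} or Theorem \ref{thm4}, a law (\ref{lin}) can achieve the tracking objective only if $j\geq\kappa(\cD(k))/p$ for every $k$.
\end{cor}

\begin{IEEEproof}
The law has the form (\ref{chan}) with $T(k)=[\Xi_1(k)~\cdots~\Xi_j(k)]$.
\end{IEEEproof}

Consequently, no bounded number of gains can serve all admissible sets, even for two outputs. Lemma \ref{lem2} also shows that a set with $\kappa(\cD)>p$ cannot be treated by enclosing it in a norm-bounded set, since every such enclosure contains a rank-deficient matrix.

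\section{Illustrative Examples}\label{sec5}

Both examples can be verified by hand. We identify $\R^2$ with the complex plane.

{\it Example 1:} For $\theta=\theta_1+\imath\theta_2$, let
\[
D(\theta)=\begin{bmatrix}
1+\theta_1&\theta_2&\theta_1&\theta_2\\
\theta_2&1-\theta_1&-\theta_2&\theta_1
\end{bmatrix}
\]
and $\cD_R=\{D(\theta):|\theta|\leq R\}$. The first two columns have determinant $1-|\theta|^2$ and the last two have determinant $|\theta|^2$, so every $\cD_R$ is admissible. We claim that
\[
\kappa(\cD_R)=\begin{cases}2,&R<1\\4,&R\geq1.\end{cases}
\]
For $R<1$, the first two inputs are sufficient. For $R\geq1$, note that $D(\theta)^{\tp}\eta=(\eta+\overline\eta\theta,\eta\theta)$ and
\[
\aligned
&\mathrm{Re}(\eta\mathrm e^{-\imath\phi})\big[1+2\mathrm{Re}(\theta\mathrm e^{-2\imath\phi})\big]\\
&\quad=\mathrm{Re}\big[(\eta+\overline\eta\theta)\mathrm e^{-\imath\phi}\big]+\mathrm{Re}\big[\eta\theta\mathrm e^{-3\imath\phi}\big].
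\endaligned
\]
By Lemma \ref{lem3}, we need every nonzero binary cubic to have a quadratic factor equal on the unit circle to $1+2\mathrm{Re}(\theta\mathrm e^{-2\imath\phi})$ with $|\theta|\leq1$. A semidefinite quadratic factor gives $|\theta|\leq1/2$. If there is none, the cubic vanishes on three distinct lines. Two of these meet at an angle $\alpha\leq\pi/3$, and the corresponding factor has $|\theta|=1/(2\cos\alpha)\leq1$. This proves the claim.

The squared singular values of $D(\theta)$ are $(1\pm|\theta|)^2+|\theta|^2$, so $\chi(\cD_1)=\sqrt{10}$. The channel number thus jumps from two to four while the plants remain well conditioned. By Corollary \ref{cor1}, no single P-type gain works on $\cD_1$.

{\it Example 2:} Consider the repetitive plant $y_l=D(\theta)u_l$ with a fixed reference and an unknown $\theta$, $|\theta|\leq1$. For $u=(u',u'')\in\mathbb C^2$, we have $D(\theta)u=u'+\theta\overline{u'}+\overline\theta u''$. Apply the four-channel law
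\[
u_{l+1}=u_l+\frac15\Big(e_l,~-\frac{e_l^3}{|e_l|^2}\Big)
\]
with no update when $e_l=0$. Substitution gives
\[
e_{l+1}=\frac{e_l}5\big[4-2\imath\,\mathrm{Im}(\theta\overline{e_l}/e_l)\big].
\]
Hence $|e_{l+1}|\leq(2/\sqrt5)|e_l|$ for every plant in $\cD_1$, and the input converges. By Example 1, no law confined to three fixed channels tracks every reference for all of these plants.

\section{Conclusions}\label{sec6}

This paper has determined how many input channels, fixed in advance, ILC has to update when the coupling matrix ranges over a compact convex set of full-row-rank matrices. The count $p$ given by the SET remains valid for one output, for one uncertain parameter and for one norm-bounded block. With $p\geq2$ outputs and $q\geq2$ parameters, the worst case is $p+q$, reduced by one exactly when $p=2$ and $q$ is odd. Under a bound $\chi$ on the condition number, it has order $\chi^{p-1}$ for fixed $p$. These counts hold for relative degrees zero and one, and they are achieved with bounded signals in the presence of bounded nonrepetitive uncertainties.

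\end{document}
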